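# A short proof of the Jackson type estimates for neural network operators with Gaussian activation function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Cao proved Jackson type estimates, in one and two variables, for Cardaliaguet-Euvrard type network operators with a Gaussian activation function. This paper gives a short, self-contained proof of both estimates. Each Gaussian weight is compared with the integral of the Gaussian over a unit cell, and these integrals form an exact partition of unity. The argument gives smaller constants and removes the hypothesis $n^\alpha>2$. Two of the three constants in the univariate estimate are best possible.

**AMS subject classifications:** 41A17, 41A25

**Key words:** neural network, Gaussian function, partition of unity, modulus of continuity

## 1. Introduction

A feed-forward neural network with one hidden layer and activation function $\sigma$ computes a function

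$$N_n(x)=\sum_{j=1}^n c_j\,\sigma(A_jx+b_j),\qquad x\in\mathbb R^s .$$

For continuous sigmoidal $\sigma$, Cybenko [10] and Funahashi [12] showed that such networks are dense in the continuous functions on a compact set. Bounds on the number of neurons needed for a given accuracy were obtained by Barron [6], among others.

Explicit networks can be built from samples of the target function. Call an integrable function $b$ centered bell-shaped if it is nondecreasing on $(-\infty,0)$, nonincreasing on $[0,\infty)$, and has nonzero integral, which we normalize to $1$. For $0<\alpha<1$, Cardaliaguet and Euvrard [7] studied the operators

$$F_n(f,x)=\sum_{|k|\le n^2}\frac{f(k/n)}{n^\alpha}\,b\Big(\frac{nx-k}{n^\alpha}\Big).$$

Anastassiou [1, 2] estimated their error when $b$ has compact support. He also treated operators of rational type, in which the weights are divided by their sum [3, 4].

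Chen and Cao [9] considered the Gaussian

$$g_d(t)=\frac1{\sqrt\pi\,d}\,e^{-t^2/d^2},\qquad d>0,$$

and made no such division. Let $C(\mathbb R)$ be the space of bounded continuous functions on $\mathbb R$. For $f\in C(\mathbb R)$ and $f\in C([-1,1]^2)$, respectively, their operators are

$$G^1_{n,d}(f,x)=\sum_{|k|\le n^2+n^\alpha}\frac{f(k/n)}{n^\alpha}\,g_d\Big(\frac{nx-k}{n^\alpha}\Big),$$

$$G^3_{n,d}(f;x_1,x_2)=\sum_{|k_1|,|k_2|\le n+n^\alpha}\frac{f\big(\frac{k_1}{n+n^\alpha},\frac{k_2}{n+n^\alpha}\big)}{n^{2\alpha}}\,g_d\Big(\frac{nx_1-k_1}{n^\alpha}\Big)g_d\Big(\frac{nx_2-k_2}{n^\alpha}\Big).$$

Throughout, $n$ is a positive integer, $0<\alpha<1$, $d>0$, and

$$\varepsilon=\frac1{\sqrt\pi\,d\,n^\alpha},\qquad \eta=d\,e^{-1/(4d^2)}.$$

The modulus of continuity $\omega(f;t)$ is the supremum of $|f(y)-f(z)|$ over $|y-z|\le t$. The modulus $\omega(f;t_1,t_2)$ is the same supremum over points of $[-1,1]^2$ with $|y_i-z_i|\le t_i$ for $i=1,2$.

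Theorem 1 of [9] states that, for $n^\alpha>2$ and $|x|\le n$,

$$|G^1_{n,d}(f,x)-f(x)|\le(1+\varepsilon)\,\omega\Big(f;\frac1{n^{1-\alpha}}\Big)+6\|f\|_\infty(\varepsilon+\eta),\tag{1}$$

where $\|f\|_\infty=\sup_{|y|\le n+1}|f(y)|$. Theorem 2 of [9] states that, for $n^\alpha>2$ and $(x_1,x_2)\in[-1,1]^2$,

$$\begin{aligned}|G^3_{n,d}(f;x_1,x_2)-f(x_1,x_2)|\le{}&(1+\varepsilon)^2\,\omega\Big(f;\frac2{n^{1-\alpha}},\frac2{n^{1-\alpha}}\Big)\\&+4\|f\|_\infty\Big(\Big(\frac32\eta+\varepsilon\Big)(3+\varepsilon)^2+\frac\eta{\sqrt\pi}\Big),\end{aligned}\tag{2}$$

where the norm is taken on the square.

The only proofs of (1) and (2) known to us are those in [9]. Most of their length goes into showing that the truncated sum of the weights is close to $1$. In one variable this sum is cut into two monotone pieces and two central terms, and each piece is enclosed between two integrals. In two variables it is cut into four quadrants and four lattice lines.

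We avoid that step. We pass to weights whose sum is exactly $1$, at a cost bounded by half the total variation of the kernel, and we treat the truncation by setting the missing samples equal to zero. No decomposition into monotone pieces and no estimate at the ends of the summation range is then needed.

The ingredients are classical. Using cell integrals of a kernel in place of its point values is the step from the regression estimator of Priestley and Chao [14] to that of Gasser and Müller [13]. Partitions of unity made of differences of a sigmoidal function were used by Chen and Cao [8]. The one closest to ours is built from the error function by Anastassiou [5], whose Theorem 13 also uses the standard splitting into near and far indices. Part 1) of Lemma 1 rests on the midpoint inequality for functions of bounded variation (see Dragomir [11]), and part 2) on the usual Gaussian tail bound. Our contribution is to combine these into a proof of (1) and (2). Everything we use is proved below.

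Section 2 proves a stronger form of (1), and Section 3 a stronger form of (2). Section 4 contains examples on the constants and some extensions.

## 2. Approximation on $\mathbb R$

For $x\in\mathbb R$ let

$$\varphi(t)=\frac1{n^\alpha}\,g_d\Big(\frac{nx-t}{n^\alpha}\Big).$$

This is a probability density which rises from $0$ to its maximum $\varepsilon$ and then falls to $0$. Hence $\int_{\mathbb R}|\varphi'|=2\varepsilon$. For $k\in\mathbb Z$ put

$$w_k=w_k(x)=\varphi(k),\qquad p_k=p_k(x)=\int_{k-1/2}^{k+1/2}\varphi(t)\,dt .$$

The $w_k$ are the weights of $G^1_{n,d}$, while $p_k\ge0$ and $\sum_kp_k=1$.

**Lemma 1.** *For every $x\in\mathbb R$,*

$$\text{1)}\quad\sum_{k\in\mathbb Z}|w_k-p_k|\le\varepsilon,\qquad\qquad\text{2)}\quad\sum_{|k-nx|>n^\alpha}p_k\le\frac{2\eta}{\sqrt\pi}.$$

**Proof.** 1) Sum over $k$ the inequality

$$|w_k-p_k|\le\int_0^{1/2}\big(|\varphi(k)-\varphi(k-t)|+|\varphi(k+t)-\varphi(k)|\big)\,dt\le\frac12\int_{k-1/2}^{k+1/2}|\varphi'|.$$

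2) If $|k-nx|>n^\alpha$ and $|t-k|\le\frac12$, then $|t-nx|>n^\alpha-\frac12\ge\frac12n^\alpha$. So the sum is at most

$$\int_{|u|>1/2}g_d(u)\,du\le\int_{|u|>1/2}2|u|\,g_d(u)\,du=\frac{2\eta}{\sqrt\pi}.\qquad\square$$

The lemma leads directly to the univariate estimate.

**Theorem 1.** *Let $f\in C(\mathbb R)$ and $\|f\|_\infty=\sup_{|y|\le n+1}|f(y)|$. For all $n\ge1$ and $x\in[-n,n]$,*

$$|G^1_{n,d}(f,x)-f(x)|\le\omega\Big(f;\frac1{n^{1-\alpha}}\Big)+\|f\|_\infty\Big(\varepsilon+\frac{4\eta}{\sqrt\pi}\Big).\tag{3}$$

*In particular, since $4/\sqrt\pi<6$, the estimate (1) holds.*

**Proof.** Put $a_k=f(k/n)$ if $|k|\le n^2+n^\alpha$, and $a_k=0$ otherwise. The sample points lie in $[-n-1,n+1]$, so $|a_k|\le\|f\|_\infty$ for all $k$. Since $\sum_kp_k=1$,

$$G^1_{n,d}(f,x)-f(x)=\sum_{k\in\mathbb Z}a_k(w_k-p_k)+\sum_{k\in\mathbb Z}\big(a_k-f(x)\big)p_k.\tag{4}$$

By part 1) of Lemma 1, the first sum has absolute value at most $\varepsilon\|f\|_\infty$.

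If $|k-nx|\le n^\alpha$, then $|k|\le n^2+n^\alpha$, so $|a_k-f(x)|=|f(k/n)-f(x)|\le\omega(f;n^{\alpha-1})$. These indices therefore contribute at most $\omega(f;n^{\alpha-1})$ to the absolute value of the second sum. By part 2) of Lemma 1, the other indices contribute at most $2\|f\|_\infty\cdot2\eta/\sqrt\pi$. $\square$

For $d=n^{-\alpha/2}$ we have $\varepsilon=d/\sqrt\pi$ and $\eta\le d$, so the error is at most $\omega(f;n^{\alpha-1})+3d\|f\|_\infty$. The corresponding bound in [9] is $2\omega(f;n^{\alpha-1})+12d\|f\|_\infty$.

**Remark 1.** The operator $G^2_{n,d}$ of [9] is defined like $G^1_{n,d}$, but with the sum taken over all of $\mathbb Z$. Taking $a_k=f(k/n)$ for every $k$ shows that it satisfies (3) for all $x\in\mathbb R$, with the norm taken on $\mathbb R$.

**Remark 2.** In the proof, $\omega(f;n^{\alpha-1})$ may be replaced by the supremum of $|f(y)-f(x)|$ over $|y-x|\le n^{\alpha-1}$, with $x$ fixed. Hence $G^1_{n,d}(f,x)\to f(x)$ for every $f\in C(\mathbb R)$ and $x\in\mathbb R$, provided that $n\to\infty$, $d\to0$ and $dn^\alpha\to\infty$.

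## 3. Approximation on compact sets of $\mathbb R^2$

Fix $x=(x_1,x_2)\in[-1,1]^2$. For $k=(k_1,k_2)\in\mathbb Z^2$ put

$$W_k=w_{k_1}(x_1)\,w_{k_2}(x_2),\qquad P_k=p_{k_1}(x_1)\,p_{k_2}(x_2),$$

so that $P_k\ge0$ and $\sum_kP_k=1$. Let $Q$ be the set of $k$ with $|k_i-nx_i|\le n^\alpha$ for $i=1,2$.

**Lemma 2.** *These weights satisfy*

$$\text{1)}\quad\sum_{k\in\mathbb Z^2}|W_k-P_k|\le2\varepsilon+\varepsilon^2,\qquad\qquad\text{2)}\quad\sum_{k\notin Q}P_k\le\frac{4\eta}{\sqrt\pi}.$$

**Proof.** 1) With $e_j=w_j-p_j$ we have

$$W_k-P_k=e_{k_1}(x_1)p_{k_2}(x_2)+p_{k_1}(x_1)e_{k_2}(x_2)+e_{k_1}(x_1)e_{k_2}(x_2).$$

Take absolute values, sum, and apply part 1) of Lemma 1.

2) If $k\notin Q$, then $|k_i-nx_i|>n^\alpha$ for $i=1$ or for $i=2$. By part 2) of Lemma 1, the sum of $P_k$ over each of these two sets is at most $2\eta/\sqrt\pi$. $\square$

The proof of Theorem 1 now applies on the square.

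**Theorem 2.** *Let $f\in C([-1,1]^2)$, and let $\|f\|_\infty$ be its uniform norm. For all $n\ge1$ and $(x_1,x_2)\in[-1,1]^2$,*

$$|G^3_{n,d}(f;x_1,x_2)-f(x_1,x_2)|\le\omega\Big(f;\frac2{n^{1-\alpha}},\frac2{n^{1-\alpha}}\Big)+\|f\|_\infty\Big(2\varepsilon+\varepsilon^2+\frac{8\eta}{\sqrt\pi}\Big).\tag{5}$$

*In particular, the estimate (2) holds.*

**Proof.** Put $a_k=f\big(k/(n+n^\alpha)\big)$ if $|k_1|,|k_2|\le n+n^\alpha$, and $a_k=0$ otherwise. As in (4),

$$G^3_{n,d}(f;x_1,x_2)-f(x)=\sum_{k\in\mathbb Z^2}a_k(W_k-P_k)+\sum_{k\in\mathbb Z^2}\big(a_k-f(x)\big)P_k.$$

By part 1) of Lemma 2, the first sum has absolute value at most $(2\varepsilon+\varepsilon^2)\|f\|_\infty$.

If $k\in Q$, then for $i=1,2$ we have $|k_i|\le n+n^\alpha$ and

$$\Big|\frac{k_i}{n+n^\alpha}-x_i\Big|\le\frac{|k_i-nx_i|+n^\alpha|x_i|}{n+n^\alpha}\le\frac2{n^{1-\alpha}}.$$

These indices therefore contribute at most $\omega(f;2n^{\alpha-1},2n^{\alpha-1})$ to the absolute value of the second sum. By part 2) of Lemma 2, the other indices contribute at most $2\|f\|_\infty\cdot4\eta/\sqrt\pi$. This proves (5).

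The coefficient of $\|f\|_\infty$ in (2) is at least $36\varepsilon+24\varepsilon^2+54\eta$, so (5) implies (2). $\square$

For $d=n^{-\alpha/2}$, the coefficient of $\|f\|_\infty$ in (5) is at most $(10/\sqrt\pi+1/\pi)d<6d$. The corresponding coefficient in [9] is $164d$.

## 4. Examples and discussions

The proofs of (1) and (2) are complete, and nothing in this section is needed for them. Suppose that, for some $\alpha\in(0,1)$ and constants $A,B,C\ge0$,

$$|G^1_{n,d}(f,x)-f(x)|\le A\,\omega(f;n^{\alpha-1})+\|f\|_\infty(B\varepsilon+C\eta)$$

whenever $f\in C(\mathbb R)$, $d>0$, $n^\alpha>2$ and $|x|\le n$. Two examples show that the values $A=B=1$ in Theorem 1 cannot be lowered. We make no such claim for $C$.

**Example 1.** Take $f\equiv1$ and $x=0$. The modulus of continuity vanishes, and the error is at least $w_0(0)-1=\varepsilon-1$. Fix $n$ and let $d\to0$. Then $\varepsilon\to\infty$ and $\eta\to0$, so $B\ge1$.

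**Example 2.** Take $f_n(y)=\min\{1,n|y|\}$ and $x=0$. Then $\|f_n\|_\infty=\omega(f_n;n^{\alpha-1})=1$. Since $f_n(0)=0$ and $f_n(k/n)=1$ for $k\ne0$, Theorem 1 applied to the constant function gives

$$G^1_{n,d}(f_n,0)-f_n(0)=G^1_{n,d}(1,0)-\varepsilon\ge1-2\varepsilon-\frac{4\eta}{\sqrt\pi}.$$

Let $d=n^{-\alpha/2}$ and $n\to\infty$. Then $\varepsilon\to0$ and $\eta\to0$, so $A\ge1$.

Remarks 4–7 of [9] indicate extensions to more variables and to other activation functions, without stating bounds. The present proof supplies them.

**Remark 3.** On $[-1,1]^s$, define the operator and the weights $W_k$, $P_k$ with $s$ factors. Expanding the product as in Lemma 2 gives $\sum_k|W_k-P_k|\le(1+\varepsilon)^s-1$, and the bound in part 2) becomes $2s\eta/\sqrt\pi$. The error is therefore at most

$$\omega\big(f;2n^{\alpha-1},\dots,2n^{\alpha-1}\big)+\|f\|_\infty\Big((1+\varepsilon)^s-1+\frac{4s\eta}{\sqrt\pi}\Big).$$

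**Remark 4.** Replace $g_d$ by any bounded centered bell-shaped function $b$ with integral $1$. Then $\varphi$ is a probability density of total variation $2n^{-\alpha}\sup b$. The proof of part 1) of Lemma 1 works with the variation of $\varphi$ on each cell in place of $\int|\varphi'|$. In part 2) we keep the inequality $|t-nx|>n^\alpha-\frac12$. Identity (4) then bounds the univariate error by

$$\omega(f;n^{\alpha-1})+\|f\|_\infty\Big(\frac{\sup b}{n^\alpha}+2\int_{|u|>1-1/(2n^\alpha)}b(u)\,du\Big).$$

## References

[1] G. A. Anastassiou, *Rate of convergence of some neural network operators to the unit-univariate case*, J. Math. Anal. Appl. **212**(1997), 237–262.

[2] G. A. Anastassiou, *Rate of convergence of some multivariate neural network operators to the unit*, Comput. Math. Appl. **40**(2000), 1–19.

[3] G. A. Anastassiou, *Multivariate sigmoidal neural network approximation*, Neural Networks **24**(2011), 378–386.

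[4] G. A. Anastassiou, *Rate of convergence of some neural network operators to the unit-univariate case, revisited*, Mat. Vesnik **65**(2013), 511–518.

[5] G. A. Anastassiou, *Univariate error function based neural network approximation*, arXiv:1404.6449, 2014.

[6] A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory **39**(1993), 930–945.

[7] P. Cardaliaguet, G. Euvrard, *Approximation of a function and its derivative with a neural network*, Neural Networks **5**(1992), 207–220.

[8] Z. X. Chen, F. L. Cao, *The approximation operators with sigmoidal functions*, Comput. Math. Appl. **58**(2009), 758–765.

[9] Z. X. Chen, F. L. Cao, *The construction and approximation of neural networks operators with Gaussian activation function*, Math. Commun. **18**(2013), 185–207.

[10] G. Cybenko, *Approximation by superpositions of a sigmoidal function*, Math. Control Signals Systems **2**(1989), 303–314.

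[11] S. S. Dragomir, *On the Ostrowski's integral inequality for mappings with bounded variation and applications*, Math. Inequal. Appl. **4**(2001), 59–66.

[12] K. I. Funahashi, *On the approximate realization of continuous mappings by neural networks*, Neural Networks **2**(1989), 183–192.

[13] T. Gasser, H.-G. Müller, *Kernel estimation of regression functions*, In: *Smoothing Techniques for Curve Estimation*, Lecture Notes in Math. **757**, Springer, 1979, 23–68.

[14] M. B. Priestley, M. T. Chao, *Non-parametric function fitting*, J. Roy. Statist. Soc. Ser. B **34**(1972), 385–392.
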